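# AWAY STEPS CAN COST A FACTOR OF THE DIMENSION

Claude

*Autonomous unpublished manuscript*

We show that, on the $N$-dimensional cube, the worst-case error of the Guélat–Marcotte away-step algorithm after $k$ iterations is of order $N/(N+k)$, against $1/k$ for the Frank–Wolfe algorithm that it modifies. Its worst-case geometric rate for condition number $\kappa$ is $1-\Theta(1/(\kappa N^2))$, and is attained by a quadratic.

*Key words:* Convex programming, Frank–Wolfe algorithm, away step, lower bounds.

## 1. Introduction

We are concerned with the problem

$$\operatorname*{Min}_{x\in S} f(x), \tag{P}$$

in which $S$ is a polytope and $f$ is convex and differentiable. Write $\Phi(x)$ for the smallest face of $S$ containing $x$. Following an idea of Wolfe [12], Guélat and Marcotte [8] proposed the method below. We always start it at an extreme point.

**Algorithm MFW**

Let $x^0$ be an extreme point of $S$, and $k\leftarrow0$.

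1. *Linearized problems.* Find extreme points $y_T$ minimizing $y^{\mathrm T}\nabla f(x^k)$ over $S$, and $y_A$ maximizing it over $\Phi(x^k)$. Set $d_T=y_T-x^k$ and $d_A=x^k-y_A$.
2. *Direction.* If $d_T^{\mathrm T}\nabla f(x^k)\le d_A^{\mathrm T}\nabla f(x^k)$, set $d=d_T$ and $\alpha=1$ (toward step). Otherwise set $d=d_A$ and $\alpha=\max\{t\mid x^k+td\in S\}$ (away step).
3. *Line search.* Let $\gamma$ minimize $f(x^k+td)$ over $t\in[0,\alpha]$.
4. *Update.* Set $x^{k+1}\leftarrow x^k+\gamma d$, increase $k$ by one and go to 1.

Always taking $d=d_T$ gives the algorithm FW of Frank and Wolfe [3]. An away step with $\gamma=\alpha$ is called a *drop step*, and every other step is called *regular*.

Theorem 1 of [8] bounds the error of FW by a multiple of $1/k$ that does not involve the dimension. Under the same hypothesis, Theorem 4 of [8] says only that MFW converges. This suggests a question: does MFW keep the guarantee of the algorithm it was meant to accelerate?

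The difficulty is that drop steps may be arbitrarily short. Lacoste-Julien and Jaggi [9] take $y_A$ from a stored convex decomposition of $x^k$, and then at most half of the steps are drop steps. In MFW, however, one toward step can release many constraints at once. Accordingly, the rates of Bashiri and Zhang [1] and of Wirth, Peña and Pokutta [11] lose a factor that can be as large as the dimension.

Several authors avoid this loss by changing the algorithm. Freund, Grigas and Mazumder [4] change the test in step 2. Garber and Meshi [7] use dyadic steps along $d_T+d_A$. Rinaldi and Zeffiro [10] chain short steps without recomputing the gradient. Garber [6] penalizes increases in the dimension of the current face.

These results leave open whether MFW actually suffers the loss. The lower bounds known to us, such as those of Canon and Cullum [2] and Garber [5], are compatible with a dimension-free $1/k$ rate. We prove that the loss occurs in full, even for quadratic functions on the unit cube.

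## 2. Upper bounds

We use the three hypotheses of [8].

**Assumption 1.** The gradient of $f$ is $\lambda_2$-Lipschitz on $S$.

**Assumption 2.** The function $f$ is strongly convex on $S$ with modulus $\lambda_1>0$.

**Assumption 3** (strict complementarity). At the solution $x^*$, a point $y\in S$ satisfies $(y-x^*)^{\mathrm T}\nabla f(x^*)=0$ exactly when $y\in\Phi(x^*)$.

Let $D$ be the diameter of $S$, $\kappa=\lambda_2/\lambda_1$ and $h_k=f(x^k)-f(x^*)$. For a nonempty face $T$ and an extreme point $y$, let $T\vee y$ be the smallest face containing both, and put

$$\nu(S)=\max_{T,y}\,\{\dim(T\vee y)-\dim T\}.$$

Thus $\nu=1$ for a simplex and $\nu=N$ for the cube $[0,1]^N$.

The first theorem is essentially known (see [1, 10, 11]). We include it to fix the bounds that are to be matched.

**Theorem 1.** *Under Assumption 1, MFW satisfies*

$$h_k\le\frac{2(\nu+1)}{k+2(\nu+1)}\,\lambda_2D^2\qquad(k\ge1), \tag{1}$$

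*where $\nu=\nu(S)$. If $S=[0,1]^N$ and Assumption 2 also holds, then*

$$h_k\le\Big(1-\frac1{4\kappa N}\Big)^{k/(N+1)}h_0. \tag{2}$$

**Proof.** Let $g=-d^{\mathrm T}\nabla f(x^k)$. By convexity, $g\ge h_k$. A regular step satisfies

$$h_{k+1}\le h_k-tg+\tfrac12t^2\lambda_2D^2\qquad\text{for all }t\in[0,1]. \tag{3}$$

For a toward step this follows directly from Assumption 1. For a regular away step, the slope vanishes at $\gamma$. Hence the stepsize $g/(\lambda_2D^2)$ is feasible, and it minimizes the right side of (3) over all real $t$.

Using $t=2/(j+1)$ at the $j$th regular step shows by induction that the error after it is at most $2\lambda_2D^2/(j+2)$. The dimension of $\Phi(x^k)$ starts at zero. It rises only at toward steps, by at most $\nu$, and it falls at each drop step. So at least $k/(\nu+1)$ of the first $k$ steps are regular, and (1) follows.

On the cube, let $\pi_i=(y_A-y_T)_i\,\partial_if(x^k)\ge0$. Then $\sum_i\pi_i\le2g$ and $(x_i^k-x_i^*)\partial_if(x^k)\le\pi_i|x_i^k-x_i^*|$. Strong convexity gives $h_k\le\|\pi\|^2/(2\lambda_1)\le2g^2/\lambda_1$. By (3), a regular step lowers the error by at least

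$$\min\{g/2,\ g^2/(2\lambda_2N)\}\ge h_k/(4\kappa N).$$

This proves (2). □

**Remark 1.** Every step of FW is regular, so FW satisfies $h_k\le2\lambda_2D^2/(k+2)$.

## 3. A problem with recurrent drop steps

Let $\rho>0$ be a sufficiently small absolute constant. The constants implied by $O(\cdot)$ are independent of $\rho$ and of all other parameters. The letters $c$ and $C$ denote positive constants that depend on $\rho$ alone and may change from line to line.

Choose an integer $n\ge1$ and numbers $\beta,\varepsilon$ with

$$0<\beta\le\varepsilon\le\rho^3,\qquad n\beta\le\rho^3. \tag{4}$$

Write points of $[0,1]^{3+n}$ as $x=(s,v,w;u)$, with $u=(u_1,\dots,u_n)$ and the convention $u_0=0$. Put

$$p=s-\rho,\qquad q=w-v,\qquad z=p+\beta q,\qquad\theta=\beta(3z+2\varepsilon q),$$

$$\varphi(p)=p+\frac{p^2}{\rho},\qquad\psi(q)=\frac{\varepsilon-\beta}{1-\rho}\,q(1-q).$$

The objective is $F=F_0+\beta G$, where

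$$F_0=\tfrac12p^2+\tfrac\varepsilon2\big[q^2+(v+w-s)^2\big]-\varphi(p)\psi(q),\qquad
G=\sum_{i=1}^n\Big[\tfrac12(u_i-\theta)^2+(u_i-u_{i-1})^2\Big].$$

It is quadratic when $\beta=\varepsilon$, and quartic otherwise.

The function $F_0$ produces the classical zigzag of an ill-conditioned problem, here between a toward step and an away step that almost cancel in $s$. The variables $u_i$ follow $s$ through one such pair of steps and are left with a tiny common value. The function $G$ then makes MFW return them to zero one at a time.

**Theorem 2.** *At every point of the cube, and for every vector $\xi=(\xi_s,\xi_v,\xi_w;\xi_u)$,*

$$cH(\xi)\le\xi^{\mathrm T}\nabla^2F\,\xi\le CH(\xi),\qquad H(\xi)=\xi_s^2+\varepsilon(\xi_v^2+\xi_w^2)+\beta\|\xi_u\|^2. \tag{5}$$

*The minimizer is $x^*=(\rho,\rho/2,\rho/2;0)$, with $F(x^*)=0$, and $F\ge c\,\varepsilon q^2$ on the cube.*

**Proof.** Let $\xi_q$ and $\xi_\theta$ be the derivatives of $q$ and $\theta$ along $\xi$. The first two terms of $F_0$ contribute

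$$B=\xi_s^2+\varepsilon\big[\xi_q^2+(\xi_v+\xi_w-\xi_s)^2\big],$$

which is within absolute factors of $\xi_s^2+\varepsilon(\xi_v^2+\xi_w^2)$. The last term contributes

$$-\varphi''\psi\,\xi_s^2-2\varphi'\psi'\,\xi_s\xi_q-\varphi\psi''\xi_q^2 .$$

Since $\varphi',\varphi''=O(1/\rho)$ and $\psi,\psi'=O(\varepsilon)$, the first two summands are $O(\sqrt\varepsilon/\rho)B=O(\sqrt\rho)B$. Since $-\rho/4\le\varphi\le1/\rho$ and $0\le-\psi''\le3\varepsilon$, the third lies between $-\rho B$ and $3B/\rho$.

The contribution of $\beta G$ lies between $\frac12\beta\|\xi_u\|^2-n\beta\xi_\theta^2$ and $10\beta\|\xi_u\|^2+2n\beta\xi_\theta^2$, and $n\beta\xi_\theta^2=O(\rho)B$. This proves (5). Both $F$ and $\nabla F$ vanish at $x^*$, so the other claims follow. □

Call an iteration *strict* if the following three conditions hold:

- The two slopes compared in step 2 differ.
- The extreme point used is the only solution of its linear program.
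- Either $0<\gamma<\alpha$, or the step is a drop step that ends with negative slope and lowers $\dim\Phi$ by exactly one.

Let $y^+=(1,1,0)$ and $y^-=(1,0,1)$. Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, and $e$ their sum.

**Theorem 3.** *Apply MFW to $F$ on $[0,1]^{3+n}$ from $x^0=0$. After one step toward $(y^-;0)$, it repeats the following cycle forever:*

1. *a step toward $(y^+;e)$;*
2. *a regular step away from $(y^-;e)$;*
3. *a step toward $(y^+;0)$;*
4. *$n$ drop steps, away from $(y^-;e_1),\dots,(y^-;e_n)$ in turn;*
5. *a regular step away from $(y^-;0)$.*

*All iterations are strict, no partial derivative of $F$ vanishes at an iterate, and*

$$F(x^k)\ge c\,\varepsilon\exp(-20\varepsilon k/n)\qquad(k\ge1). \tag{6}$$

**Proof.** *Local estimates.* Given $\bar q\in(0,2\rho]$, put $\sigma=\varepsilon\bar q$ and

$$\Omega=\{x\in\mathbb R^{3+n}\mid v+w=s,\ \ |q-\bar q|\le20\sigma,\ \ |z|\le20\sigma,\ \ \|u\|_\infty\le20\sigma\}.$$

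On $\Omega$ the quantities $s,v,w,q$ are $O(\rho)$, and $s$ and $w=(s+q)/2$ are positive. Moreover $p=O(\sigma)$, $\theta=O(\beta\sigma)$, and

$$\varepsilon q=\sigma+O(\rho\sigma),\quad\varphi'=1+O(\rho),\quad\psi=(\varepsilon-\beta)q+O(\rho\sigma),\quad\varphi\psi'=O(\rho\sigma).$$

By (4),

$$\beta\|\nabla G\|_1=O(\rho)\,(\|u\|_\infty+\beta\sigma)=O(\rho\sigma). \tag{7}$$

On the plane $v+w=s$ we have $\partial_sF_0=p-\varphi'\psi$ and $\partial_wF_0=-\partial_vF_0=\varepsilon q-\varphi\psi'$. Therefore, on $\Omega$,

$$\partial_sF=z-\sigma+O(\rho\sigma),\qquad\partial_wF=-\partial_vF=\sigma+O(\rho\sigma). \tag{8}$$

In particular,

$$((y^-;0)-x)^{\mathrm T}\nabla F(x)=z+O(\rho\sigma). \tag{9}$$

We also have, with $u_{n+1}$ read as $u_n$, the exact formula

$$\beta^{-1}\partial_{u_i}F=u_i-\theta+2(u_i-u_{i-1})-2(u_{i+1}-u_i). \tag{10}$$

*Choice of direction.* Let $x\in\Omega$ be feasible. By (8), the $(v,w)$-part of $y_T$ is $(1,0)$ and that of $y_A$ is $(0,1)$. The latter is allowed because $v<1$ and $w>0$. Let $s_T$ and $s_A$ be the $s$-components of these two points. By (7) and (8), the slopes of $F$ along $d_T$ and $d_A$, at any point of $\Omega$, are respectively

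$$s_T(z-\sigma)-\sigma+O(\rho\sigma)\qquad\text{and}\qquad-s_A(z-\sigma)-\sigma+O(\rho\sigma).$$

This gives two rules.

**(T)** If $|z|\le\sigma/2$ at $x$, then $s_T=1$ and $s_A=0$, and MFW moves toward a point $(y^+;\cdot)$. Along this direction $z$ increases and $q$ decreases, both at rate $1+O(\rho)$. The slope is $z-2\sigma+O(\rho\sigma)$.

**(A)** If $|z-2\sigma|\le\sigma/2$ at $x$, then $s_T=0$ and $s_A=1$, and MFW moves away from a point $(y^-;\cdot)$. Along this direction $z$ and $q$ both decrease at rate $1+O(\rho)$. The slope is $-z+O(\rho\sigma)$.

Both moves preserve $v+w=s$. Within $\Omega$, neither is stopped by a bound on $s$, $v$ or $w$; note that (A) multiplies $v$ by $1+t$. So unless a bound on $u$ intervenes, the line searches carry $z$ from $O(\rho\sigma)$ to $2\sigma+O(\rho\sigma)$ and back. Each has stepsize $2\sigma+O(\rho\sigma)$ and lowers $q$ by $2\sigma+O(\rho\sigma)$.

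Call a feasible point $x$ a *base point* if

$$v+w=s,\quad u=0,\quad0<q\le2\rho,\quad|z|\le\varepsilon q,\quad((y^-;0)-x)^{\mathrm T}\nabla F(x)=0 .$$

We show that $x^1$ is a base point, and that one cycle leads from any base point to another. The last condition is an exact equation, so errors do not accumulate from cycle to cycle.

*The first iteration.* At the origin, $\varphi=\psi=0$ and $\theta=-3\beta\rho$. Hence

$$\partial_sF<0,\qquad\partial_wF=-\partial_vF=n\beta^2(3\beta+2\varepsilon)\theta<0,\qquad\partial_{u_i}F>0 .$$

The algorithm moves along $x=t(y^-;0)$, where $q=t$ and $z=(1+\beta)t-\rho$. Take $\bar q=\rho/(1+\beta)$. By (9), the slope vanishes at $t=\bar q+O(\rho\sigma)$. Thus $x^1$ is a base point with $q\ge\rho/2$.

*The cycle.* Let $x$ be a base point, with coordinates $\bar p,\bar q$, and use this $\bar q$ to define $\sigma$ and $\Omega$. By (9), $z=O(\rho\sigma)$ at $x$. Every point examined below is reached from $x$ with total stepsize less than $12\sigma$, and so lies in $\Omega$.

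*Stage 1.* Here $u=0$ and $\theta=2\beta\sigma(1+O(\rho))$, so all the derivatives (10) are negative. By (T), the step is toward $(y^+;e)$. It gives $u=\gamma e$ with $\gamma=2\sigma+O(\rho\sigma)$.

*Stage 2.* Now (10) is at least $\gamma-\theta>0$ for every $i$. By (A), the step is away from $(y^-;e)$. Ignore the constraint $u\ge0$ for the moment, and let $x'\in\Omega$, with coordinates $p',q'$, be a point of this ray at which the slope vanishes. Stages 1 and 2 multiply $1-s$ and each $1-u_i$ by the same factors. Hence $u'=be$, where

$$b=\frac{p'-\bar p}{1-\rho-\bar p},\qquad q'-\bar q=-4\sigma(1+O(\rho)). \tag{11}$$

To determine $b$ we need more precision than (8) provides. On the plane $v+w=s$, define

$$E(p,q)=(y^--(s,v,w))^{\mathrm T}\nabla F_0=(1-\rho-p)(p-\varphi'\psi)+(1-q)(\varepsilon q-\varphi\psi').$$

The choice of $\psi$ gives $E(0,q)=\beta q(1-q)$. For $p=O(\sigma)$ and $q=O(\rho)$, differentiation gives $\partial_pE=1+O(\rho)$ and $\partial_p\partial_qE=O(1)$.

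The gradient of $F$ is orthogonal to $(y^-;0)-x$ at $x$, and to $(y^-;e)-x'$ at $x'$. By (7),

$$E(\bar p,\bar q)=O(\rho\beta\sigma),\qquad E(p',q')=O(\rho)(|b|+\beta\sigma).$$

The first relation implies $\bar p=O(\beta\rho)$. Consequently $\partial_qE(\bar p,q)=\beta(1+O(\rho))$ for $q$ between $q'$ and $\bar q$. Subtract the two relations, passing through the point $(\bar p,q')$:

$$(1+O(\rho))(p'-\bar p)+\beta(1+O(\rho))(q'-\bar q)=O(\rho)(|b|+\beta\sigma).$$

Together with (11), this yields

$$b=4\beta\sigma(1+O(\rho))>0. \tag{12}$$

So $x'$ is feasible, it is the next iterate, and the step is regular.

*Stage 3.* At $x'$ we have $z=O(\rho\sigma)$, and hence $\theta=2\beta\sigma(1+O(\rho))<b$. All the derivatives (10) are positive. By (T), the step is toward $(y^+;0)$. It multiplies $u$ by $1-O(\sigma)$ and brings $z$ to $2\sigma+O(\rho\sigma)$.

*Stage 4.* Let $1\le i\le n$. Suppose that the first $i-1$ drop steps have taken place as stated, each with stepsize at most $5\beta\sigma$. Their total stepsize is at most $5\rho\sigma$. Therefore, with constants independent of $i$,

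$$u_1=\dots=u_{i-1}=0,\qquad u_i=\dots=u_n=r=4\beta\sigma(1+O(\rho)),$$

$$z=2\sigma+O(\rho\sigma),\qquad\theta=8\beta\sigma(1+O(\rho)).$$

Expression (10) equals $3r-\theta>0$ at index $i$. It equals $r-\theta<0$ at larger indices, and is at most $-\theta$ at smaller ones. By (A), the step is away from $(y^-;e_i)$.

The variable $u_i$ reaches zero at $t=r/(1-r)\le5\beta\sigma$, where the slope is still $-2\sigma+O(\rho\sigma)$. The other components of $u$ are multiplied by $1+t$. This is a strict drop step, and the induction continues.

*Stage 5.* Now $u=0$, $\theta>0$ and $z=2\sigma+O(\rho\sigma)$. Since $y_A$ must lie in the current face, (A) gives a step away from $(y^-;0)$. No bound intervenes. The step ends with zero slope and $z=O(\rho\sigma)$, and hence at a base point.

Every step of the cycle lowers $q$, and the whole cycle multiplies it by $1-8\varepsilon(1+O(\rho))\ge1-9\varepsilon$. A cycle has $n+4$ steps, so

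$$q(x^k)\ge\tfrac12\rho\,(1-9\varepsilon)^{1+k/n}\qquad(k\ge1).$$

Since $F\ge c\varepsilon q^2$, we obtain (6). The signs and slopes found above also show that every iteration is strict and that no partial derivative vanishes at an iterate. □

## 4. Worst-case convergence rate of MFW

We first show that the exponent in (2) has the right order in both $N$ and $\kappa$.

**Theorem 4.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. For all $N\ge4$ and $\kappa\ge\kappa_0$, some quadratic $f$ on $[0,1]^N$ satisfies Assumptions 1 and 2 with $\lambda_2/\lambda_1=\kappa$, and MFW started at the origin gives*

$$h_k\ge c\,\lambda_1\exp\Big(-\frac{Ck}{\kappa N^2}\Big)\qquad\text{for every }k\ge1.$$

**Proof.** Put $n=\lfloor N/4\rfloor$, so that $4n\le N\le7n$. For later use, we allow any parameters satisfying (4) with $\varepsilon=m\beta$, where $m$ is an integer and $1\le m\le n$.

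Divide the coordinates of $X\in[0,1]^N$ into blocks: $M=N-n-2m\ge n$ copies of $s$, $m$ copies of each of $v$ and $w$, and one copy of each $u_i$. Let $x(X)$ be the vector of block averages. Let $\Pi$ be the orthogonal projection that replaces each coordinate by its block average, and define

$$f(X)=F(x(X))+\tfrac\beta2\|X-\Pi X\|^2. \tag{13}$$

If a vector $\Xi$ has block averages $\xi$, then

$$\|\Pi\Xi\|^2=M\xi_s^2+m(\xi_v^2+\xi_w^2)+\|\xi_u\|^2.$$

Since $\beta\le1/M\le1/n$, relation (5) shows that Assumptions 1 and 2 hold with

$$\lambda_1=c_1\beta,\qquad\lambda_2=C_1/n, \tag{14}$$

for absolute constants $c_1$ and $C_1$.

When $X=\Pi X$, each partial derivative of $f$ is the corresponding derivative of $F$ divided by the block size. If these derivatives are nonzero, $y_T$ and $y_A$ are constant on blocks. The slopes, maximal stepsizes and line searches are then those of $F$. By induction, MFW applied to $f$ reproduces the run of Theorem 3, its iterations are strict, and $h_k$ satisfies (6).

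Now take $m=1$ and $\beta=\varepsilon=C_1/(c_1\kappa n)$. Condition (4) holds when $\kappa\ge\kappa_0=C_1/(c_1\rho^3)$. The function $f$ is quadratic, and (6) is the required bound. □

**Remark 2.** The worst-case number of iterations needed to reach a small error $\delta$ on the cube is therefore $\Theta(\kappa N^2\log(1/\delta))$. The dyadic pairwise method of [6, Theorem 1 and Remark 2], which solves the same two linear programs, needs $O(\kappa N\log(1/\delta))$.

The run just constructed enters and leaves the optimal face $\{u=0\}$ infinitely often. By Theorem 5 of [8], this cannot happen under Assumption 3. The next theorem shows that (1) is sharp even with that assumption.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. For all $N\ge4$ and $k\ge1$, some polynomial $f$ of degree at most four satisfies Assumptions 1, 2 and 3 on $[0,1]^N$, and MFW started at the origin gives*

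$$h_k\ge c\,\frac{N}{N+k}\,\lambda_2D^2. \tag{15}$$

*If $k\ge N^2/16$, then $f$ can be taken quadratic.*

**Proof.** We use (13). If $k\ge n^2$, take $m=1$ and $\beta=\rho^3n/k$, which makes $f$ quadratic. Otherwise take $\beta=\rho^3/n$ and $m=\min\{n,\lfloor n^2/k\rfloor\}$. In both cases (4) holds, and

$$\tfrac12\rho^3\min\{1,n/k\}\le\varepsilon\le\rho^3\min\{1,n/k\}.$$

Thus (6) gives $h_k\ge c\min\{1,n/k\}$, while (14) gives $\lambda_2D^2\le7C_1$. This proves (15).

To obtain Assumption 3, add $\eta\sum_iu_i$ to $f$, with $\eta>0$. The solution, the optimal value and the Hessian do not change, and strict complementarity now holds. We claim that, as $\eta\to0$, the first $k$ perturbed iterates converge to the original ones, and have the same smallest faces for small $\eta$.

Suppose this is true of one iterate. The linear programs in step 1 then have the same feasible sets as before and nearby costs. By strictness, the same kind of step and the same extreme point are chosen. The maximal stepsize is continuous on the relative interior of a face, and $f$ is strictly convex along the search direction. So an interior stepsize remains interior and converges to its old value, while a strict drop step ends in the relative interior of the same facet of the current face.

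The claim follows by induction. Hence (15) persists for small $\eta$, with $c$ halved. □

**Remark 3.** For $k\ge N$, Remark 1 shows that the error of MFW on this problem is at least $cN$ times that of FW from the same point. For $k\le N$, it is still a fixed fraction of $\lambda_2D^2$. Thus no bound of the form $h_k\le a_k\lambda_2D^2$, with $a_k\to0$ independent of the dimension, holds for MFW. The continuity argument applies to any $C^1$-small convex perturbation, so these conclusions do not depend on ties or on exact coefficients.

**Remark 4.** The bound transfers to a product of $K\ge4$ unit simplices of positive dimension, and to the polytope of doubly stochastic matrices of order $K\ge8$. In both cases $D^2=2K$. Also $\nu\le K$, because an extreme point has $K$ nonzero coordinates.

The first polytope has a face affinely equivalent to a cube of dimension $N=K$, obtained by keeping two coordinates in each factor. The second has one of dimension $N=\lfloor K/2\rfloor$, obtained by keeping $2\times2$ diagonal blocks, and the last diagonal entry if $K$ is odd. Selecting one coordinate from each pair or $2\times2$ block defines a projection $P:S\to[0,1]^N$ that is bijective on this face.

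Let $\ell(x)$ be the sum of the coordinates that vanish on the face, and minimize $f(Px)+\Lambda\ell(x)$ with $f$ from Theorem 5. For large $\Lambda$, every $y_T$ lies in the face, so the run is unchanged. The constant $\lambda_2$ remains valid. Under Assumption 1, the worst value of $h_k/(\lambda_2D^2)$ on these polytopes is therefore $\Theta(K/(K+k))$.

The last result shows that $\nu$ is the correct parameter in (1) for any simple polytope, once three bounded variables are adjoined.

**Theorem 6.** *Let $Q$ be a simple polytope of diameter one, $S=[0,1]^3\times Q$ and $\nu=\nu(S)$. For every $k\ge1$ there are a polynomial $f$ satisfying Assumptions 1 and 2 and an extreme point $x^0$ for which MFW gives*

$$h_k\ge c\,\frac{\nu}{\nu+k}\,\lambda_2D^2,$$

*where $c>0$ is an absolute constant.*

**Proof.** Put $n=\nu(Q)$, so that $\nu=n+3$. In a simple polytope, $\dim(T\vee y)-\dim T$ is the number of facets containing $T$ but not $y$. Its maximum is therefore attained with $T$ an extreme point, which we take as the origin of $Q$. Let $y$ attain the maximum, and let $a_1,\dots,a_n$ be the neighbours of $0$ in the face $\{0\}\vee y$. They are linearly independent, and $y=\sum_i\tau_ia_i$ with all $\tau_i>0$.

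Take $\varepsilon=\rho^3\min\{1,n/k\}$, and choose $\beta$ satisfying (4) and $\beta\sum_i\tau_i\le\rho$. First apply MFW to $F_0(s,v,w)$ on $S$, from the origin. At the first iteration $(y^-;0)$ solves the linear program, and we choose it. Since $F_0$ does not depend on $u\in Q$, we may choose the later $u$-components as in Theorem 3, with $y$ in place of $e$ and $a_i$ in place of $e_i$.

The estimates in the proofs of Theorems 2 and 3 that concern $(s,v,w)$ remain valid with $G$ omitted, and so does (12). After stage 3 we have $u=r\sum_i\tau_ia_i$ with $r=4\beta\sigma(1+O(\rho))$. The $i$th step of stage 4 removes the term in $a_i$ with stepsize at most $5\beta\sigma\tau_i$, so the total stepsize is again $O(\rho\sigma)$.

Throughout stage 4, $u$ is a convex combination of $0$ and the remaining $a_i$, with positive weight on $0$. Its smallest face is the one spanned by the corresponding edges. The chosen extreme points are therefore admissible, and each step is a drop step that lowers the dimension by one. As in Theorem 3, we obtain $F_0(x^k)\ge c\varepsilon$.

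It remains to remove the ties. For $0\le j<k$, choose a vector $\omega^j$ such that the $u$-component used at iteration $j$ is the unique optimizer of $u^{\mathrm T}\omega^j$ over $Q$: the minimizer for a toward step, the maximizer for an away step. The values $q^j=q(x^j)$ are distinct, so some polynomial curve $\chi$ satisfies $\chi(q^j)=u^j-\omega^j$ for all these $j$. Set

$$f=F_0-\sqrt\eta\,q+\tfrac\eta2\|u-\chi(q)\|^2 .$$

The Hessian form of the last term is

$$\eta\|\xi_u-\chi'(q)\xi_q\|^2-\eta\,(u-\chi(q))^{\mathrm T}\chi''(q)\,\xi_q^2.$$

For small $\eta$, the function $f$ is thus strongly convex with $\lambda_2\le C$.

At the first iteration, the term $-\sqrt\eta\,q$ selects $y^-$. Near $x^j$, the vector $\eta^{-1}\nabla_uf=u-\chi(q)$ is close to $\omega^j$, and so selects the intended $u$-component. The continuity argument of Theorem 5 now shows that the first $k$ iterates converge to those chosen above as $\eta\to0$. Since $\min_Sf\to0$ and $D=2$, the result follows. □

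## 5. Conclusion

The algorithm of Guélat and Marcotte does not inherit the dimension-free guarantee of FW. On the cube, its sublinear and geometric bounds are both sharp up to absolute constants, which we have not tried to optimize. The lower bounds concern exact line search and the test in step 2. They show that removing the dimension factor requires a change in the algorithm, as in [4, 6, 7, 9].
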